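\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathrm I}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bgamma}{\boldsymbol\gamma}
\newcommand{\pilim}{\pi_\infty}
\newcommand{\glim}{g_\infty}
\newcommand{\expit}{\operatorname{expit}}

\title{A Short Proof of Double Protection for Quantile Estimators with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When responses are missing at random, a doubly protected estimator remains consistent as long as either the propensity score or the regression function is estimated correctly. Molina, Sued, Valdora and Yohai constructed such an estimator for the distribution function of the response, with no parametric model for the regression errors. They proved that it converges uniformly, almost surely, and that its quantiles are strongly consistent. In this work we give a short, elementary proof of their theorem under the same assumptions. One inequality compares the estimator with an unbiased average of independent terms, and the strong law of large numbers then gives the result. Neither weak convergence nor convolution of distributions is used.
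\end{abstract}

\section{Introduction}

Suppose that a response $Y$ is recorded for only part of a sample, while a vector $\bX$ of covariates is recorded for every individual. Let $A=1$ if $Y$ is available and $A=0$ otherwise. The response is missing at random (MAR) if $A$ and $Y$ are independent given $\bX$ \cite{rubin}. In this setting, inverse probability weighted (IPW) methods \cite{ht} correct for the missing values through the propensity score $\pi(\bX)=\PP(A=1\mid\bX)$, and outcome regression methods do so by predicting $Y$ from $\bX$. Doubly protected methods, which go back to Robins et al.\ \cite{rrz} and Scharfstein et al.\ \cite{srr}, use both corrections and need only one of them to be right.

Several authors have applied these ideas to the distribution function $F_0$ of $Y$ and to its quantiles. Zhang et al.\ \cite{zhang} obtained doubly protected estimators from a parametric model for $Y$ given $\bX$, and D\'iaz \cite{diaz} from targeted maximum likelihood. M\"uller \cite{muller} and Sued and Yohai \cite{sy} avoided a model for the regression errors by adding each observed residual to each fitted value. Molina et al.\ \cite{msvy} combined this device with IPW, obtaining the estimator studied here.\footnote{See also the journal article \cite{svy}. Our numbering and comparisons refer to the preprint \cite{msvy}, which is the version we consulted.} Later, Bianco et al.\ \cite{bianco19,bianco20} considered related estimators that allow for missing covariates, and Wu et al.\ \cite{wu} based a doubly protected estimator on a cumulative probability model.

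The main result of \cite{msvy}, their Theorem 2, establishes strong uniform consistency and the consistency of the quantiles. The only proof we know is the original one. It splits the estimator into an IPW term and two convolutions, which together involve four random distribution functions. The limits of these four are found in three lemmas. One of the lemmas requires an approximation argument over all bounded uniformly continuous test functions, and another is taken from \cite{sy}. The proof then passes to weak limits in the convolutions, makes the convergence uniform by P\'olya's theorem, and identifies the resulting combination with $F_0$.

In this work we keep the estimator in one piece and compare it with the average obtained by replacing each estimated quantity by its limit. The comparison rests on a simple observation: if two fitted values move by at most $\delta$, the corresponding sum of a fitted value and a residual moves by at most $2\delta$. This gives inequality \eqref{key}, which holds directly in the supremum norm and replaces the whole weak convergence part of the original proof. No limit theorem for random variables is quoted other than the strong law of large numbers.

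The tools are classical. Theorem \ref{mean} is the usual double protection identity \cite{srr}, and is equivalent to the conclusion $F_\infty=F_0$ of Theorem 1 in \cite{msvy}. Lemma \ref{gc} is the textbook Glivenko--Cantelli argument \cite[Theorem 19.1]{vdv}, with weights, as also invoked in \cite{msvy}. Bounding a perturbed distribution function by two shifts is familiar from the proof of Slutsky's lemma; see Bartl and Mendelson \cite[Section 3.1]{bm} for an empirical version. The treatment of the weights, the truncation of the covariates and the passage to quantiles are standard steps that appear in \cite{msvy} as well. Our contribution is the direct comparison that makes these tools sufficient.

Section \ref{estimator} defines the estimator, and Section \ref{consistency} states the assumptions and the results. Complete proofs are given in the Appendix.

\section{Estimating the distribution of $Y$ and its quantiles}
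\label{estimator}

Let $(\bX_i,A_i,Y_i)$, $i\geq1$, be independent copies of $(\bX,A,Y)$, where $\bX\in\mathbb R^d$ and $\PP(A=1)>0$. We write $\PP_nV=n^{-1}\sum_{i=1}^nV_i$ for a sample mean, $|\bx|$ for the Euclidean norm and $\|f\|=\sup_{y\in\mathbb R}|f(y)|$. The number of observed responses is $m=\sum_{i=1}^nA_i$. The definitions below apply when $m\geq1$, which almost surely (a.s.) is the case for all large $n$.

An estimator $\widehat\pi_n:\mathbb R^d\to(0,1)$ of the propensity score provides the normalized weights
\[
\widehat W_i=\frac{A_i/\widehat\pi_n(\bX_i)}{\PP_n\{A/\widehat\pi_n(\bX)\}}.
\]
An estimator $\widehat g_n:\mathbb R^d\to\mathbb R$ of the regression function provides $m$ pseudo-responses for individual $i$, one for each $j$ with $A_j=1$, together with their empirical distribution function:
\[
\widehat Y_{ij}=\widehat g_n(\bX_i)+Y_j-\widehat g_n(\bX_j),
\qquad
\widehat R_i(y)=\frac1m\sum_{j=1}^nA_j\II_{\{\widehat Y_{ij}\leq y\}}.
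\]
The estimator of $F_0$, called $\widehat F_{\text{DP-NOR}}$ in \cite{msvy}, can then be written as
\begin{equation}
\label{Fhat}
\widehat F_n(y)=\frac1n\sum_{i=1}^n\left\{\widehat W_i\II_{\{Y_i\leq y\}}+(1-\widehat W_i)\widehat R_i(y)\right\}.
\end{equation}
This function need not be monotone. For $p\in(0,1)$ and any $F:\mathbb R\to\mathbb R$, put
\[
T_p(F)=\inf\{y:F(y)\geq p\}.
\]
The $p$-quantile $T_p(F_0)$ is estimated by $T_p(\widehat F_n)$.

\section{Consistency}
\label{consistency}

Let $\mathcal S_{\bX}$ be the support of $\bX$. The assumptions of \cite{msvy} require the two fits to approach fixed measurable functions $\pilim:\mathbb R^d\to(0,1)$ and $\glim:\mathbb R^d\to\mathbb R$, which may differ from the true ones.

\begin{itemize}
\item[A1:] $\sup_{\bx\in\mathcal S_{\bX}}|\widehat\pi_n(\bx)-\pilim(\bx)|\to0$ a.s.
\item[A2:] $i_\infty:=\inf_{\bx\in\mathcal S_{\bX}}\pilim(\bx)>0$.
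\item[A3:] $\sup_{\bx\in\mathcal K}|\widehat g_n(\bx)-\glim(\bx)|\to0$ a.s., for each compact $\mathcal K\subset\mathbb R^d$.
\end{itemize}

Let $G$ be the distribution function of $e=Y-\glim(\bX)$ given $A=1$, and define
\[
\phi=\EE\left\{\frac{A}{\pilim(\bX)}\right\},\qquad
W=\frac{A}{\phi\,\pilim(\bX)},\qquad
R(y)=G(y-\glim(\bX)).
\]
By A2, $0<\phi\leq1/i_\infty$, so both $W$ and $|1-W|$ are bounded by $M=1/(\phi\,i_\infty)$. Writing $e_i$, $W_i$ and $R_i$ for the values at individual $i$, we will compare \eqref{Fhat} with
\begin{equation}
\label{Fstar}
F_n^*(y)=\frac1n\sum_{i=1}^n\left\{W_i\II_{\{Y_i\leq y\}}+(1-W_i)R_i(y)\right\}.
\end{equation}
The terms of this average are independent and identically distributed (i.i.d.), and the first result computes their mean.

\begin{theorem}
\label{mean}
Let $Y=g(\bX)+u$, where $u$ is independent of $(A,\bX)$, and let A2 hold. If $\pilim(\bX)=\pi(\bX)$ a.s.\ or $\glim(\bX)=g(\bX)$ a.s., then $\EE F_n^*(y)=F_0(y)$ for all $y$.
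\end{theorem}

The main theorem, due to Molina et al.\ \cite[Theorem 2]{msvy}, reads as follows.

\begin{theorem}
\label{main}
Let $Y=g(\bX)+u$, where $u$ is independent of $(A,\bX)$. Suppose that A1--A3 hold and that $G$ is continuous. If $\pilim(\bX)=\pi(\bX)$ a.s.\ or $\glim(\bX)=g(\bX)$ a.s., then
\begin{equation}
\label{uniform}
\|\widehat F_n-F_0\|\to0\quad\text{a.s.}
\end{equation}
Furthermore, $T_p(\widehat F_n)$ is finite for every $p\in(0,1)$. Whenever $F_0$ is strictly increasing on a neighborhood of $T_p(F_0)$,
\begin{equation}
\label{quantile}
T_p(\widehat F_n)\to T_p(F_0)\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{remark}
These hypotheses allow $F_0$ to jump over the level $p$. For example, take $X$ uniform on $[0,1]$, $g=0$, $\glim(x)=x$ and $\pi=\pilim=1/2$, and let the law of $u$ be an equal mixture of a standard normal and a point mass at zero. Then $G$ is continuous and $F_0$ is strictly increasing, but $F_0$ jumps from $1/4$ to $3/4$ at its median. Lemma 4 of \cite{msvy} assumes that $F_0$ takes the value $p$, so it does not apply here. The proof in the Appendix includes this case.
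\end{remark}

\subsection{Robust doubly protected estimators}

The robust estimator of \cite{msvy} is \eqref{Fhat} with
\begin{equation}
\label{fits}
\widehat\pi_n(\bx)=\expit(\widehat\bgamma_n^{t}\bx),\qquad
\widehat g_n(\bx)=\widehat\bbeta_n^{t}\bx.
\end{equation}
Here $\expit(s)=1/\{1+\exp(-s)\}$, $\widehat\bgamma_n$ is the logistic maximum likelihood estimator and $\widehat\bbeta_n$ is an MM-estimator \cite{yohai}. Its consistency \cite[Theorem 3]{msvy} is a special case of Theorem \ref{main}.

\begin{theorem}
\label{robust}
Let $Y=g(\bX)+u$, where $u$ is independent of $(A,\bX)$, and compute $\widehat F_n$ from \eqref{fits}. Suppose that
\begin{itemize}
\item[(i)] $\widehat\bgamma_n\to\bgamma_\infty$ and $\widehat\bbeta_n\to\bbeta_\infty$ a.s., for fixed vectors $\bgamma_\infty$ and $\bbeta_\infty$;
\item[(ii)] $\bX$ has compact support;
\item[(iii)] $Y-\bbeta_\infty^{t}\bX$ has a continuous distribution function given $A=1$;
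\item[(iv)] $\pi(\bX)=\expit(\bgamma_\infty^{t}\bX)$ a.s.\ or $g(\bX)=\bbeta_\infty^{t}\bX$ a.s.
\end{itemize}
Then all the conclusions of Theorem \ref{main} hold.
\end{theorem}

\begin{remark}
This statement makes explicit two conventions of \cite[Theorem 3]{msvy}. There, (iv) is phrased as the correctness of one working model, and the consistency of the corresponding fit is taken as known. Also, the restriction on $p$ is not repeated there, although the proof relies on it through Theorem 2.
\end{remark}

\section{Appendix}

\textbf{Proof of Theorem \ref{mean}:}
From \eqref{Fstar},
\[
\EE F_n^*(y)-F_0(y)=\EE\left[(W-1)\left\{\II_{\{Y\leq y\}}-R(y)\right\}\right].
\]
Suppose that $\pilim(\bX)=\pi(\bX)$. Since $\EE(A\mid\bX,Y)=\EE(A\mid\bX,u)=\pi(\bX)$, we have $\phi=1$, and the first factor has mean zero given $(\bX,Y)$. Suppose instead that $\glim(\bX)=g(\bX)$. Then $G$ is the distribution function of $u$, and the second factor has mean zero given $(\bX,A)$. In each case the other factor is a function of the conditioning variables, so the expectation vanishes. $\square$

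\begin{lemma}
\label{gc}
Let $(V_i,Z_i)$ be i.i.d.\ copies of a pair $(V,Z)$ of real random variables, with $V$ bounded, and let $H$ be a distribution function. Put $L_n(y)=\PP_n\{VH(y-Z)\}$ and $L(y)=\EE\{VH(y-Z)\}$. Then $\|L_n-L\|\to0$ a.s. In particular, this applies with $H(y-Z)=\II_{\{Z\leq y\}}$.
\end{lemma}

\noindent\textbf{Proof:}
By treating the positive and negative parts of $V$ separately, we may assume $V\geq0$. Then $L_n$ and $L$ are bounded, nondecreasing and right continuous. Given $\varepsilon>0$, choose $-\infty=y_0<\dots<y_k=\infty$ with $L(y_l-)-L(y_{l-1})\leq\varepsilon$ for all $l$, where values at $\pm\infty$ are limits. For $y_{l-1}\leq y<y_l$,
\[
L_n(y_{l-1})-L(y_{l-1})-\varepsilon\leq L_n(y)-L(y)\leq L_n(y_l-)-L(y_l-)+\varepsilon.
\]
The finitely many differences in the outer members tend to zero a.s.\ by the strong law. Now let $\varepsilon\downarrow0$ along a sequence. $\square$

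\bigskip
\noindent\textbf{Proof of Theorem \ref{main}:}
Let $G_n(t)=\PP_n(A\II_{\{e\leq t\}})/\PP_nA$. Apply Lemma \ref{gc} to the two summands in \eqref{Fstar} and to the numerator of $G_n$. Together with Theorem \ref{mean}, this gives
\begin{equation}
\label{iid}
\|F_n^*-F_0\|\to0\quad\text{and}\quad\|G_n-G\|\to0\quad\text{a.s.}
\end{equation}
By A1 and A2, a.s.\ $1/\widehat\pi_n$ converges uniformly on $\mathcal S_{\bX}$ to the bounded function $1/\pilim$. The strong law then gives $\PP_n\{A/\widehat\pi_n(\bX)\}\to\phi>0$, and hence
\begin{equation}
\label{weights}
\eta_n:=\max_{i\leq n}|\widehat W_i-W_i|\to0\quad\text{a.s.}
\end{equation}

We next compare $\widehat R_i$ with $R_i$. Fix a positive integer $K$ and put
\[
\delta_n=\sup_{|\bx|\leq K}|\widehat g_n(\bx)-\glim(\bx)|,\qquad
b_n=\#\{i\leq n:|\bX_i|>K\}.
\]
Suppose that $|\bX_i|\leq K$. For all but at most $b_n$ indices $j$, the value $\widehat Y_{ij}$ lies within $2\delta_n$ of $\glim(\bX_i)+e_j$. Therefore, with $t=y-\glim(\bX_i)$,
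\[
G_n(t-2\delta_n)-\frac{b_n}{m}\leq\widehat R_i(y)\leq G_n(t+2\delta_n)+\frac{b_n}{m}.
\]
Since $R_i(y)=G(t)$, writing $\omega(s)=\sup_t\{G(t+s)-G(t)\}$ we get
\[
\|\widehat R_i-R_i\|\leq\|G_n-G\|+\omega(2\delta_n)+\frac{b_n}{m}.
\]
For the $b_n$ indices $i$ with $|\bX_i|>K$, we use $\|\widehat R_i-R_i\|\leq1$. Insert these bounds in the identity
\begin{align*}
\widehat F_n(y)-F_n^*(y)
={}&\frac1n\sum_{i=1}^n(\widehat W_i-W_i)\left\{\II_{\{Y_i\leq y\}}-\widehat R_i(y)\right\}\\
&+\frac1n\sum_{i=1}^n(1-W_i)\left\{\widehat R_i(y)-R_i(y)\right\}.
\end{align*}
As $0\leq\widehat R_i\leq1$ and $b_n/n\leq b_n/m$, we obtain
\begin{equation}
\label{key}
\|\widehat F_n-F_n^*\|\leq\eta_n+M\left\{\|G_n-G\|+\omega(2\delta_n)+\frac{2b_n}{m}\right\}.
\end{equation}
A continuous distribution function is uniformly continuous, so A3 gives $\omega(2\delta_n)\to0$ a.s. By \eqref{iid}, \eqref{weights}, \eqref{key} and the strong law for $b_n/n$ and $m/n$,
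\[
\limsup_{n\to\infty}\|\widehat F_n-F_0\|\leq\frac{2M\,\PP(|\bX|>K)}{\PP(A=1)}\quad\text{a.s.}
\]
Letting $K\to\infty$ proves \eqref{uniform}.

Finally, \eqref{Fhat} shows that $\widehat F_n(y)=0$ for all sufficiently negative $y$ and $\widehat F_n(y)=1$ for all sufficiently large $y$, so $T_p(\widehat F_n)$ is finite. Let $q=T_p(F_0)$ and $\varepsilon>0$. By the definition of $q$ we have $F_0(q-\varepsilon)<p\leq F_0(q)$, and strict increase near $q$ gives $F_0(q+\varepsilon)>p$. On the event where \eqref{uniform} holds, for all large $n$,
\[
\sup_{y\leq q-\varepsilon}\widehat F_n(y)<p<\widehat F_n(q+\varepsilon).
\]
Thus $|T_p(\widehat F_n)-q|\leq\varepsilon$, which proves \eqref{quantile}. $\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{robust}:}
Take $\pilim(\bx)=\expit(\bgamma_\infty^{t}\bx)$ and $\glim(\bx)=\bbeta_\infty^{t}\bx$, and let $c=\sup_{\bx\in\mathcal S_{\bX}}|\bx|$. The function $\expit$ is increasing and $1$-Lipschitz, so on $\mathcal S_{\bX}$
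\[
|\widehat\pi_n(\bx)-\pilim(\bx)|\leq c\,|\widehat\bgamma_n-\bgamma_\infty|,\qquad
\pilim(\bx)\geq\expit(-c\,|\bgamma_\infty|)>0.
\]
This gives A1 and A2, and A3 follows from $|\widehat g_n(\bx)-\glim(\bx)|\leq|\bx|\,|\widehat\bbeta_n-\bbeta_\infty|$. Conditions (iii) and (iv) are the remaining hypotheses of Theorem \ref{main}. $\square$

\begin{thebibliography}{99}

\bibitem{rubin} Rubin, D. B. (1976). Inference and missing data. \emph{Biometrika} 63, 581--592.

\bibitem{ht} Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 663--685.

\bibitem{rrz} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

\bibitem{srr} Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models (with discussion and rejoinder). \emph{J. Amer. Statist. Assoc.} 94, 1096--1146.

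\bibitem{zhang} Zhang, Z., Chen, Z., Troendle, J. F. and Zhang, J. (2012). Causal inference on quantiles with an obstetric application. \emph{Biometrics} 68, 697--706.

\bibitem{diaz} D\'iaz, I. (2017). Efficient estimation of quantiles in missing data models. \emph{J. Statist. Plann. Inference} 190, 39--51.

\bibitem{muller} M\"uller, U. U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. \emph{Ann. Statist.} 37, 2245--2277.

\bibitem{sy} Sued, M. and Yohai, V. J. (2013). Robust location estimation with missing data. \emph{Canad. J. Statist.} 41, 111--132. arXiv:1004.5418.

\bibitem{msvy} Molina, J., Sued, M., Valdora, M. and Yohai, V. (2017). Robust doubly protected estimators for quantiles with missing data. arXiv:1707.01951.

\bibitem{svy} Sued, M., Valdora, M. and Yohai, V. (2020). Robust doubly protected estimators for quantiles with missing data. \emph{TEST} 29, 819--843.

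\bibitem{bianco19} Bianco, A. M., Boente, G., Gonz\'alez-Manteiga, W. and P\'erez-Gonz\'alez, A. (2019). Plug-in marginal estimation under a general regression model with missing responses and covariates. \emph{TEST} 28, 106--146.

\bibitem{bianco20} Bianco, A. M., Boente, G., Gonz\'alez-Manteiga, W. and P\'erez-Gonz\'alez, A. (2020). Robust location estimators in regression models with covariates and responses missing at random. \emph{J. Nonparametr. Stat.} 32, 915--939. arXiv:2005.03511.

\bibitem{wu} Wu, H., Li, C. and Shepherd, B. E. (2026). Doubly robust estimators of quantile treatment effects with semiparametric cumulative probability models. arXiv:2607.27633.

\bibitem{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{bm} Bartl, D. and Mendelson, S. (2023). A uniform Dvoretzky--Kiefer--Wolfowitz inequality. arXiv:2312.06442.

\bibitem{yohai} Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. \emph{Ann. Statist.} 15, 642--656.

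\end{thebibliography}

\end{document}
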